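# The Linear-Quadratic Regulator with Random Dynamics: Exact Cost, Policy Gradient Variance, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the high-dimensional linear-quadratic regulator whose $n\times n$ dynamics matrix has independent Gaussian entries of variance $\gamma^2/n$. When the number of inputs $m$ is proportional to $n$, a recursion in two scalars gives the spectrum of the Riccati solution, the optimal cost, and the variance of REINFORCE at the optimal controller. For $\gamma=1$, the normalized limiting cost is asymptotic to $\sqrt{en/m}$ as $m/n\to0$. For $\gamma>1$ and $m=o(n)$, the cost is $\exp((\lambda+o(1))n/m)$, where $\lambda=\log\gamma^2-1+\gamma^{-2}$. If $m=o(n/\log n)$, the same exponent gives the sample complexity of learning a stabilizing gain.

## 1 Introduction

The linear-quadratic regulator (LQR) is a standard test case for reinforcement learning in continuous spaces. Guarantees for it depend on quantities such as the Riccati solution and the transient growth of the closed loop. These are implicit functions of the system, and they can hide most of the dependence on dimension.

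Preiss et al. (2019) bound the variance of the REINFORCE estimator (Williams, 1992) in such terms, and test their bound on random LQR problems. They observe that the results cluster as the dimension grows, and suggest that random matrix theory may explain why. In this paper, we determine what such problems converge to, and so how hard a typical linear system is to control and to learn.

Existing results mostly concern a given system or a worst case. Han and Yang (2026) compute the REINFORCE variance exactly from a given system and gain. Tsiamis et al. (2022) construct systems for which learning to stabilize is exponentially hard in the controllability index. Their upper and lower bounds have different exponents. Zeng et al. (2023) give hard examples with full-rank noise, and Ziemann et al. (2022) give examples with exponentially noisy gradient estimates. Chen and Hazan (2021) prove an exponential start-up cost for learning on a single trajectory, an obstacle that resets remove. Yan et al. (2015) report control energies exponential in $n/m$ in network simulations.

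For random dynamics, much is known about the covariance of the *uncontrolled* system (Hu and Sompolinsky, 2022; Feng, 2026). Vakili and Hassibi (2008) study Riccati recursions whose random matrices are redrawn at every step, and Urbani (2021) studies control with symmetric random couplings by replica methods. In our problem the dynamics matrix is non-symmetric and drawn once, so it is correlated with the Riccati solution that it multiplies. We know of no earlier solution in this case.

We make three contributions. First, we derive the exact limit for every ratio $m/n\in(0,1)$, for a class of input and cost matrices that includes those of Preiss et al. Second, we find a universal closed form near the edge of open-loop stability. Third, for unstable systems with few inputs, we prove matching exponents for the cost, the gradient variance, and the sample complexity of stabilization.

## 2 Problem setting

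We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle N\rangle=n^{-1}\operatorname{tr}N$. A scalar added to a matrix denotes a multiple of the identity. Dependence on $n$ is usually suppressed.

**LQR systems.** States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ follow
$$s_{t+1}=As_t+Ba_t+\epsilon^s_t,\qquad a_t=Ks_t+\epsilon^a_t,\qquad r_t=-(s_t^\top Qs_t+a_t^\top Ra_t),$$
with $Q,R\succeq0$. The vectors $s_1,\epsilon^s_t,\epsilon^a_t$ are independent centered Gaussians with covariances $\Sigma_1$, $\Sigma_s$ and $\Sigma_a\succ0$. Let $\Sigma=\Sigma_s+B\Sigma_aB^\top$.

Let $s^\top Ps$ be the least infinite-horizon cost from $s$ in the noiseless problem. Define
$$\Gamma(S)=I-B(R+B^\top SB)^{-1}B^\top S,\qquad M(S)=S\,\Gamma(S).$$
When $P$ is finite, the optimal gain is $K^\star=-(R+B^\top PB)^{-1}B^\top PA$, and
$$P=Q+A^\top M(P)A,\qquad F\triangleq A+BK^\star=\Gamma(P)A.\tag{1}$$

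**Policy gradient estimator.** For horizon $H$, the REINFORCE estimate and its total variance are
$$\hat g=\Big(\sum_{t=1}^H\Sigma_a^{-1}\epsilon^a_ts_t^\top\Big)\Big(\sum_{t=1}^Hr_t\Big),\qquad \nu(\hat g)=\sum_{i,j}\operatorname{Var}(\hat g_{ij}).$$
For a stabilizing gain $K$, let $\bar\nu(K)=\lim_{H\to\infty}H^{-3}\nu(\hat g)$. The limit exists by Appendix A.6.

**Random problems.** The entries of $A$ are i.i.d. $\mathcal N(0,\gamma^2/n)$ with $\gamma>0$, so its spectral radius tends to $\gamma$. All other matrices are deterministic. Matrices independent of $A$ are covered by conditioning. Define
$$\mathcal L(S,y)=\tfrac1n\log\det(I+yS)+\tfrac1n\log\det\big(R+B^\top S(I+yS)^{-1}B\big),$$
and let $\Phi_n(x,y)=\mathcal L(Q+x,y)$.

**Assumption A.** As $n\to\infty$, we have $m/n\to\alpha\in(0,1)$, $\langle Q\rangle\to q$, and $\Phi_n\to\Phi$ pointwise on $[0,\infty)^2$. For a constant $L\ge1$ and all large $n$,
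$$\|Q\|,\|R\|\le L,\qquad L^{-1}\preceq B^\top B\preceq L,\qquad R+B^\top QB\succeq L^{-1},$$
and at most $(n-m)/3$ eigenvalues of $Q$ lie below $1/L$.

Every derivative of $\Phi_n$ is then locally bounded uniformly in $n$. Hence $\Phi$ is smooth and the derivatives converge locally uniformly. Subscripts $x,y$ on $\Phi$ denote partial derivatives.

## 3 Main result: Exact solution of the random LQR problem

**Theorem 1.** *Under Assumption A, for each $y\ge0$ the system*
$$y_1=y,\qquad y_{t+1}=\gamma^2\Phi_x(x_t,y_t),\qquad x_{t-1}=\gamma^2\Phi_y(x_t,y_t)\qquad(t\ge1)\tag{2}$$
*has exactly one bounded nonnegative solution, and $f(y)\triangleq x_0$ and $\beta(y)\triangleq y_2$ are smooth. From now on, let $(x_t,y_t)$ be the solution for $y=0$, and set*
$$\kappa_t=\prod_{j=1}^t\beta'(y_j),\qquad \chi=\sum_{t\ge0}\kappa_t .$$
*Each of the following holds almost surely.*

*(a) For large $n$, $c\preceq P\preceq C$ and $\|F^t\|\le C\varrho^t$ for all $t$. Here $c,C>0$ and $\varrho<1$ depend only on $\alpha,\gamma,L$.*

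*(b) For any deterministic $D$ of bounded norm and any fixed $t$,*
$$\langle DP\rangle=\langle DQ\rangle+x_0\langle D\rangle+o(1),\qquad \langle D(F^t)^\top F^t\rangle=\kappa_t\langle D\rangle+o(1).$$

*(c) If the spectral distribution of $Q$ converges to $\mu_Q$, that of $P$ converges to a deterministic law $\mu_P$. For $z>0$, the transform $\varphi=\int(u+z)^{-1}\mu_P(du)$ is the unique positive solution of*
$$\varphi=\int\frac{\mu_Q(du)}{u+z+f(\gamma^2\varphi)}.$$

*(d) Suppose $\|\Sigma_1\|,\|\Sigma_s\|,\|\Sigma_a\|\le L$, $\langle\Sigma\rangle\ge1/L$, and $H\to\infty$ at any rate. Then at $K=K^\star$,*
$$\nu(\hat g)=(1+o(1))\,H^3\chi\operatorname{tr}(\Sigma_a^{-1})\operatorname{tr}(\Sigma)\big(\operatorname{tr}(Q\Sigma)+\operatorname{tr}(R\Sigma_a)+x_0\operatorname{tr}\Sigma\big)^2 .$$

*Proof Sketch.*

1. Reveal $A$ one Krylov block at a time to bound $P$ uniformly in $n$.
2. Show that the two visible copies of $A$ in the Riccati equation can be redrawn independently of $P$ without changing limiting traces.
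3. Apply the Marchenko–Pastur equation to the redrawn problem to obtain (2).
4. Prove uniqueness by contraction in logarithmic coordinates, and differentiate to obtain $\kappa_t$.

The full proof is in Appendix A.

By part (a), any fixed fraction of inputs keeps $P$ bounded, however large $\gamma$ is. The next result describes small fractions near $\gamma=1$. The limit $n\to\infty$ is taken first.

**Theorem 2.** *Consider problems satisfying Assumption A with a common $L$. Let $\alpha\to0$ and $(\gamma^2-1)/\sqrt\alpha\to\zeta\in\mathbb R$. Let $\omega>0$ solve $\omega-1/\omega=\zeta$. Then*
$$\frac{x_0}{q}\sim\chi\sim\frac{\omega\,e^{\omega^2/2}}{\sqrt\alpha}.$$
*In particular, $\lim_n\langle P\rangle\sim q\sqrt{e/\alpha}$ when $\gamma=1$.*

The leading term does not depend on $B$ or $R$, and depends on $Q$ only through its mean eigenvalue. Appendix B proves this by finding a quantity that (2) nearly conserves.

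Our last result allows any $m=o(n)$, including $m=1$. A *learner* knows everything except $A$. It adaptively chooses finitely many pairs $(s_i,a_i)$, observes $As_i+Ba_i+\epsilon_i^s$, and outputs a gain $\hat K$. It may continue a trajectory or reset at any time, so both REINFORCE and model-based methods are included. Its *energy* is $\sum_i\|s_i\|^2$. This is the number of samples when the states have unit norm. If $Q\succeq1/L$, it is at most $L$ times the cost paid while learning.

**Theorem 3.** *Fix $\gamma>1$ and let $\lambda=\log\gamma^2-1+\gamma^{-2}$. Let $1\le m=o(n)$. Suppose $\|R\|\le L$ and that $Q,B^\top B,\Sigma_s,\Sigma_a$ have eigenvalues in $[1/L,L]$.*

*(a) Both $\frac mn\log\|P\|$ and $\frac mn\log\langle P\rangle$ converge to $\lambda$ in probability.*

*(b) In probability, $\frac mn\log\frac{\bar\nu(K^\star)}{mn^3}\to3\lambda$. The same holds for the infimum of $\bar\nu$ over all stabilizing gains.*

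*(c) Fix $\varepsilon\in(0,\lambda)$. Some learner outputs a stabilizing gain with probability tending to one, using $O(n^2e^{(\lambda+\varepsilon)n/m})$ unit-norm states. If $m\log n=o(n)$, then for every learner, the probability of outputting a stabilizing gain with energy at most $e^{(\lambda-\varepsilon)n/m}$ tends to zero.*

The proof is in Appendix C. By the circular law, $\lambda n/2$ is asymptotically the sum of $\log|z|$ over the unstable eigenvalues $z$ of $A$. The lower bound in (a) therefore agrees with the discrete Bode integral (Sung and Hara, 1988). The upper bound shows that a typical system can share its instability evenly among its inputs.

## 4 Examples

The following are consequences of the theorems; we report no simulations.

**The ensemble of Preiss et al.** Here $\gamma=1$, the entries of $B$ have variance $1/m$, and $Q,R,\Sigma_s,\Sigma_a$ are independent square Wishart matrices with mean $I$. The bounds in Assumption A follow from the Marchenko–Pastur law and the singular value bound in Appendix A. Convergence of $\Phi_n$ follows from asymptotic freeness. We have $\operatorname{tr}\Sigma\sim\operatorname{tr}(Q\Sigma)\sim2n$ and $\operatorname{tr}(R\Sigma_a)\sim m$. Thus, as $n,H\to\infty$,
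$$\frac{\nu(\hat g)}{n^3H^3\operatorname{tr}(\Sigma_a^{-1})}\to8\chi\,(1+x_0+\alpha/2)^2 .$$
Apart from the explicit factor $\operatorname{tr}(\Sigma_a^{-1})$, the variance becomes deterministic.

Replacing $(B,R)$ by $(\sqrt\alpha B,\alpha R)$ leaves $P$ and $F$ unchanged and makes $L$ uniform for $\alpha\le1/2$. By Theorem 2, the limit above is asymptotic to $8(e/\alpha)^{3/2}$ as $\alpha\to0$.

**Effect of $\Sigma_a$.** Take $Q=I$, $B^\top B=I$ and $R=rI$. With $p=1+x$,
$$\Phi=(1-\alpha)\log(1+py)+\alpha\log\big(p+r(1+py)\big).$$
Let $\Sigma_s=\sigma_s^2I$, $\Sigma_a=\sigma_a^2I$, $u=\alpha\sigma_a^2/\sigma_s^2$ and $\theta=1+r/(1+x_0)$. For fixed $\sigma_s$, the leading variance is proportional to $(1+u)(1+\theta u)^2/u$. Its unique minimizer is $u=(\sqrt{1+8/\theta}-1)/4$. When $r\ll1+x_0$, the variance is smallest when the actions inject about half as much noise power as the environment.

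**Effect of $m$.** For $\gamma>1$ and $m=o(n)$, a stabilizing gain can be learned with polynomial energy if and only if $m=\Omega(n/\log n)$. The same threshold decides whether any stabilizing gain has polynomial $\bar\nu$.

## 5 Discussion

With a fixed fraction of inputs, a random LQR problem is well conditioned and has an exact limit. With few inputs and unstable dynamics, the exponential hardness known from constructed examples is typical, and its exponent is explicit.

Our proofs use the Gaussian law of $A$, and we have not treated other entry distributions. Theorem 2 takes its two limits in order. We conjecture that $\langle P\rangle\sim q\sqrt{en/m}$ at $\gamma=1$ whenever $1\ll m\ll n$. We have also not determined the limit of the spectral radius of $F$, or the learning curve of REINFORCE.

## References

- N. Alexeev, F. Götze, A. Tikhomirov. Asymptotic distribution of singular values of powers of random matrices. *Lith. Math. J.*, 2010.
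- Z. D. Bai, Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Relat. Fields*, 1986.
- X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- P. Feng. Covariance spectra of random linear systems near instability. arXiv:2610.34920, 2026.
- H. Han, H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.
- Y. Hu, H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.*, 2022.
- J. Mingo, R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.
- J. A. Preiss, S. M. R. Arnold, C.-Y. Wei, M. Kloft. Analyzing the variance of policy gradient estimators for the linear-quadratic regulator. arXiv:1910.01249, 2019.
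- C. E. I. Redelmeier. Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *IMRN*, 2014.
- F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 2011.
- H.-K. Sung, S. Hara. Properties of sensitivity and complementary sensitivity functions in single-input single-output digital control systems. *Int. J. Control*, 1988.
- H. Trotter. Eigenvalue distributions of large Hermitian matrices. *Adv. Math.*, 1984.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
- P. Urbani. Disordered high-dimensional optimal control. *J. Phys. A*, 2021.
- A. Vakili, B. Hassibi. A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. *CDC*, 2008.
- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
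- G. Yan et al. Spectrum of controlling and observing complex networks. *Nature Physics*, 2015.
- X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier. On the hardness of learning to stabilize linear systems. arXiv:2311.11151, 2023.
- I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.

## A Proof of Theorem 1

Constants $c,C>0$ do not depend on $n$. We use the following bound (Davidson and Szarek, 2001). For $p\ge d$, the singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$. By Borel–Cantelli, the resulting estimates in this appendix hold almost surely for large $n$. In particular, $\|A\|\le3\gamma$.

### A.1 The staircase form

We combine the staircase form of control theory with Gaussian conditioning, as in Trotter (1984). Let $V_1$ be a deterministic subspace of dimension $d$, and let $kd<n$. Set
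$$U_0=\{0\},\quad U_1=V_1,\quad U_{j+1}=U_j+AU_j,\quad V_{j+1}=U_{j+1}\cap U_j^\perp .$$
Let $\Pi_j$ and $\Pi_{>j}$ be the orthogonal projections onto $V_j$ and $U_j^\perp$. The map $G_j=\Pi_{>j}A|_{V_j}$ sends $V_j$ onto $V_{j+1}$.

Reveal $A$ on $V_1$, then on $V_2$, and so on. Let $\mathcal F_j$ be the information after $j$ steps. Then $V_j$ is $\mathcal F_{j-1}$-measurable, and we choose its orthonormal basis to be so too. Restrictions of a Gaussian matrix to orthogonal subspaces are independent. By induction:

**(S)** *Given $\mathcal F_{j-1}$, the restriction of $A$ to $U_{j-1}^\perp$ has i.i.d. $\mathcal N(0,\gamma^2/n)$ entries.*

For $j\le k$, it follows that $\dim V_j=d$, that $G_j$ is an $(n-jd)\times d$ Gaussian matrix, and that $\Pi_{>j}A\Pi_{>j}$ is a square Gaussian matrix on $U_j^\perp$. The blocks $A_{il}=\Pi_iA|_{V_l}$ with $i\le l\le k$ are independent Gaussian matrices. All these entries have variance $\gamma^2/n$.

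### A.2 Bounding $P$

Fix an integer $k>1/\alpha$. Take $d=\lfloor n/(k+\frac12)\rfloor$ and $V_1\subset\operatorname{range}B$. The aspect ratios of $G_1,\dots,G_k$ tend to $k-\frac12,\dots,\frac32,\frac12$. None equals one, so these matrices have full rank and nonzero singular values at least $c$. Also $U_{k+1}=\mathbb R^n$.

Given $v\in U_{j+1}$, choose $w\in V_j$ of least norm with $G_jw=\Pi_{>j}v$. Then $v=Aw+w'$, where $w,w'\in U_j$ have norm at most $C\|v\|$. By induction, every $v\in\mathbb R^n$ equals $\sum_{i=0}^kA^iBu_i$ with $\|u_i\|\le C\|v\|$. Taking $v=-A^{k+1}s$ steers $s$ to zero at cost at most $C\|s\|^2$. Thus $P\preceq C$.

Let $Z$ be spanned by the eigenvectors of $Q$ with eigenvalues below $1/L$. Let $\Pi$ project onto $(Z+\operatorname{range}B)^\perp$. Its rank is at least $2(n-m)/3$, while $\dim Z\le(n-m)/3$. Hence $\|\Pi Az\|\ge c\|z\|$ for $z\in Z$.

If $s'=As+Ba$, then $\|\Pi As\|=\|\Pi s'\|\le\operatorname{dist}(s',Z)$. Since $\operatorname{dist}(v,Z)^2\le Lv^\top Qv$ for all $v$, we obtain
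$$\|s\|^2\le C(s^\top Qs+s'^\top Qs').\tag{3}$$
Therefore $P\succeq c$ and $P-(F^2)^\top PF^2\succeq c$. This proves (a).

Let $P_1=Q$ and $P_{j+1}=Q+A^\top M(P_j)A$ be the finite-horizon cost matrices. By (3), an optimal $j$-step trajectory from a unit vector visits a state with $\|s\|^2\le C/j$. Switching to $K^\star$ there gives
$$0\preceq P-P_j\preceq C/j.\tag{4}$$

### A.3 Redrawing the dynamics

The *nested words* are the smallest family that contains all bounded deterministic $n\times n$ matrix sequences and is closed under products and $N\mapsto A^\top NA$. Let $\mathscr C$ consist of the sequences $N$ such that, for each $\varepsilon>0$, some linear combination $N'$ of nested words has $\limsup_n\|N-N'\|\le\varepsilon$ almost surely. This is an algebra, closed under transposition and under $N\mapsto A^\top NA$.

If $S\in\mathscr C$ and $S\succeq Q$, the spectrum of $R+B^\top SB$ stays in a compact subset of $(0,\infty)$. Approximating its inverse by polynomials shows that $\Gamma(S),M(S)\in\mathscr C$. By (4), $P\in\mathscr C$. By (1), $(F^t)^\top F^t\in\mathscr C$ for each $t$.

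**Lemma 4.** *Let $N\in\mathscr C$ be positive semidefinite. Let $\Theta$ and $D\succeq c$ be deterministic and bounded. Almost surely,*
$$\langle\Theta A^\top NA\rangle=\gamma^2\langle\Theta\rangle\langle N\rangle+o(1),\qquad \langle\Theta(D+A^\top NA)^{-1}\rangle=\langle\Theta(D+x)^{-1}\rangle+o(1),$$
*where $(x,u)$ is the nonnegative solution of $x=\gamma^2\langle N(I+uN)^{-1}\rangle$ and $u=\gamma^2\langle(D+x)^{-1}\rangle$.*

*Proof.* Let $\tilde A$ be an independent copy of $A$. With $\tilde A^\top N\tilde A$ in place of $A^\top NA$, the first claim is Gaussian concentration. The second is then the Marchenko–Pastur theorem in the form of Rubio and Mestre (2011, Theorem 1), applied conditionally on $N$ after diagonalizing it.

By polynomial approximation, it remains to show that this replacement changes the normalized trace of any word in $A^\top NA$ and deterministic matrices by $o(1)$. We may take the middle factors to be nested words.

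We use the standard consequence of Wick's formula (Mingo and Speicher, 2017; see Redelmeier, 2014, for real matrices). Up to an almost surely vanishing error, the normalized trace of a word in independent Gaussian matrices and bounded deterministic matrices is a sum over non-crossing pairings. Each pairing must match every Gaussian letter with a transpose of the same matrix. Its weight depends only on the pairing, $\gamma$, and the deterministic matrices.

Read a nested word from left to right, with $A^\top$ as a step up and $A$ as a step down. Call the upper endpoint of a step its depth. The letters between two paired letters are paired among themselves, so they contain equally many steps up and down. Paired letters therefore have equal depth. Replacing every letter of depth one by its counterpart in $\tilde A$ thus leaves the sum unchanged. These letters are exactly the outer factors of the copies of $A^\top NA$. ∎

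The same pairing mechanism explains the known fact that a power of a Gaussian matrix and a product of independent copies share a limiting singular value law (see Alexeev et al., 2010).

### A.4 Deriving the recursion

For $S\succeq Q$ and $y\ge0$, define $M_y=M(S)(I+yM(S))^{-1}$ and $\Gamma_y=\Gamma(S)(I+yM(S))^{-1}$. For $y>0$, define
$$\Omega_y=y^{-1}\big(I-B(yR+B^\top B)^{-1}B^\top\big).$$
Then $v^\top\Omega_yv=\min_a\{a^\top Ra+\|v-Ba\|^2/y\}$. At the minimizer, both $\|v-Ba\|^2$ and $a^\top(R+B^\top QB)a$ are at most a constant times $v^\top(Q+\Omega_y)v$. Hence $Q+\Omega_y\succeq c(y)>0$.

Suppose first that $R,S\succ0$, and let $W=BR^{-1}B^\top$. The Woodbury and determinant identities give
$$M_y=(S^{-1}+W+y)^{-1},\qquad\Gamma_y=S^{-1}M_y,\qquad\Omega_y=(W+y)^{-1},$$
and $n\mathcal L=\log\det R+\log\det(I+S(W+y))$. Writing $Y=(S+\Omega_y)^{-1}$ for $y>0$, we obtain
$$\partial_y\mathcal L=\langle M_y\rangle,\qquad\tfrac{d}{d\varepsilon}M_y(S+\varepsilon N)\big|_0=\Gamma_y^\top N\Gamma_y,\tag{5}$$
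$$\partial_x\mathcal L(S+x,y)\big|_0=\langle Y\rangle,\qquad M_y=\Omega_y-\Omega_yY\Omega_y,\qquad\Gamma_y=Y\Omega_y.\tag{6}$$
Expanding $M_y=M_yM_y^{-1}M_y$ and $Y=YY^{-1}Y$ also gives
$$M_y\succeq\Gamma_y^\top S\Gamma_y+yM_y^2,\qquad Y\succeq YSY+y\Gamma_y\Gamma_y^\top.\tag{7}$$
By continuity, (5)–(7) hold for singular $R$ and $S$ as well.

**Uniqueness.** Let $S=Q+x$, with $(x,y)$ in a bounded set. The matrices $\Gamma_y$ and $(I+yS)^{-1}$ differ by rank at most $m$. They therefore agree on a subspace of $(I+yS)Z^\perp$ of dimension at least $2(n-m)/3$. It follows that $\langle\Gamma_y^\top Q\Gamma_y\rangle\ge c$.

The second derivatives $\partial_{xx},\partial_{xy},\partial_{yy}$ of $\Phi_n$ are $-\langle Y^2\rangle$, $\langle\Gamma_y^\top\Gamma_y\rangle$ and $-\langle M_y^2\rangle$. Taking traces in (7), we find that $\Phi_n$, and hence $\Phi$, satisfies
$$x|\Phi_{xx}|+y\Phi_{xy}\le\Phi_x,\qquad x\Phi_{xy}+y|\Phi_{yy}|\le\Phi_y-c,\qquad\Phi_{xy}\ge c.\tag{8}$$
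Also $\Phi_x(x,y)\ge\Phi_x(x,0)\ge c$, because $\partial_x\Phi_n(x,0)=\langle B(R+B^\top SB)^{-1}B^\top\rangle$.

Use the maximum norm in the coordinates $(\log x,\log y)$. By (8), $\log\Phi_x$ is $1$-Lipschitz and $\log\Phi_y$ is $(1-c)$-Lipschitz for bounded $(x,y)$. Take two bounded solutions of (2) with the same $y_1$. Their $x$-coordinates are bounded below, so $\delta=\sup_t|\log(x_t/x_t')|$ is finite. Induction gives $|\log(y_t/y_t')|\le\delta$ for $t\ge2$. The equation for $x_{t-1}$ then gives $\delta\le(1-c)\delta$. Thus the solutions coincide.

**Existence and convergence.** Now take $S=P$, and define
$$f_n(y)=\gamma^2\langle M_y(P)\rangle,\qquad\beta_n(y)=\gamma^2\partial_x\mathcal L(P+x,y)\big|_0 .$$
By (a), these functions and all their derivatives are bounded uniformly in $n$. By (5), $\beta_n'(y)=\gamma^2\langle\Gamma(P)(I+yM(P))^{-2}\Gamma(P)^\top\rangle$. Thus the following properties hold, and pass to limits:

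**(M)** *$f_n$ is decreasing and convex; $yf_n(y)$ is increasing and at most $\gamma^2$; $\beta_n$ is increasing and concave.*

For each rational $y>0$, apply Lemma 4 with $N=M(P)$, $D=Q+\Omega_y$, and $\Theta\in\{I,\Omega_y^2\}$. By (1) and (6),
$$x=f_n(u),\quad u=\gamma^2\partial_x\Phi_n(x,y),\quad\beta_n(y)=u+o(1),\quad f_n(y)=\gamma^2\partial_y\Phi_n(x,y)+o(1).$$
Almost surely, every subsequential limit $(f,\beta)$ therefore satisfies
$$\beta(y)=\gamma^2\Phi_x\big(f(\beta(y)),y\big),\qquad f(y)=\gamma^2\Phi_y\big(f(\beta(y)),y\big).\tag{9}$$
By continuity this holds for all $y\ge0$. So $y_{t+1}=\beta(y_t)$ and $x_{t-1}=f(y_t)$ define a bounded solution of (2). Uniqueness identifies the limit. Hence $f_n\to f$ and $\beta_n\to\beta$ locally uniformly, together with all derivatives.

The first claim of (b) now follows from Lemma 4, since $\gamma^2\langle M(P)\rangle=f_n(0)\to x_0$.

Taking $D=Q+z$ in Lemma 4 gives the equation in (c). By (M), $|yf'(y)|\le f(y)$. So the right side of that equation has logarithmic derivative less than one with respect to $\log\varphi$, and the solution is unique. Since $P$ is bounded, convergence of the transforms proves (c).

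### A.5 The closed loop

For positive semidefinite $N\in\mathscr C$, let $\Lambda_n^N(y)=\gamma^2\langle\Gamma_y(P)^\top N\Gamma_y(P)\rangle$. These functions are equicontinuous. We claim that
$$\Lambda_n^N\to\Lambda\quad\Longrightarrow\quad\Lambda_n^{F^\top NF}(y)\to\beta'(y)\Lambda(\beta(y)).\tag{10}$$

Fix rational $y,\varepsilon>0$. By (5), uniformly in $n$ and in operator norm,
$$Q+A^\top M(P+\varepsilon N)A=P+\varepsilon F^\top NF+O(\varepsilon^2).$$
Apply Lemma 4 as in A.4, with middle factor $M(P+\varepsilon N)$. This gives
$$f_n(y)+\varepsilon\Lambda_n^{F^\top NF}(y)=\gamma^2\partial_y\Phi_n(x^\varepsilon,y)+O(\varepsilon^2)+o(1),$$
where $x^\varepsilon=f_n(u)+\varepsilon\Lambda_n^N(u)+O(\varepsilon^2)$ and $u=\gamma^2\partial_x\Phi_n(x^\varepsilon,y)$.

By (8) and (M), the map $\log x\mapsto\log f_n(\gamma^2\partial_x\Phi_n(x,y))$ has slope in $[0,1-c(y)]$ for bounded $x$. Its fixed point therefore moves by $O(\varepsilon)$, and Taylor expansion gives
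$$x^\varepsilon=f(\beta(y))+\varepsilon\Lambda(\beta(y))/h+O(\varepsilon^2)+o(1),\qquad h=1-\gamma^2f'(\beta(y))\Phi_{xx}>0 .$$
Here derivatives of $\Phi$ are evaluated at $(f(\beta(y)),y)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\Lambda_n^{F^\top NF}(y)\to\gamma^2\Phi_{xy}\Lambda(\beta(y))/h$. Differentiating the first equation of (9) gives, for all $y\ge0$,
$$h\,\beta'(y)=\gamma^2\Phi_{xy}.\tag{11}$$
This proves (10) for rational $y>0$, and equicontinuity extends it to $y\ge0$.

Since $\Lambda_n^I=\beta_n'$, induction shows that the limit for $N=(F^t)^\top F^t$ is the derivative of the $(t+1)$-fold iterate of $\beta$. At $y=0$ this is $\kappa_{t+1}$. By Lemma 4, $\langle DF^\top NF\rangle=\langle D\rangle\Lambda_n^N(0)+o(1)$. This completes (b). Part (a) shows that $\chi<\infty$.

### A.6 Combining

Let $K$ be any stabilizing gain. Write $\hat g=\psi\phi$, where $\phi=\sum_tr_t$. The matrix $\psi$ is a sum of martingale differences, so
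$$\mathbb E\psi=0,\qquad\nu(\psi)=\operatorname{tr}(\Sigma_a^{-1})\sum_{t=1}^H\mathbb E\|s_t\|^2.$$
Both $\phi$ and the entries of $\psi$ are quadratic in Gaussian variables. By hypercontractivity, the $L^4$ norm of such a polynomial is at most three times its $L^2$ norm. Splitting $\hat g=\psi\,\mathbb E\phi+\psi(\phi-\mathbb E\phi)$ gives
$$\Big|\sqrt{\nu(\hat g)}-|\mathbb E\phi|\sqrt{\nu(\psi)}\Big|\le9\sqrt{\nu(\psi)\operatorname{Var}\phi}.$$

Write $-\phi=\xi^\top\mathcal Q\xi$ with $\xi$ standard Gaussian and $\mathcal Q\succeq0$. Then $\operatorname{Var}\phi\le2\|\mathcal Q\|\,|\mathbb E\phi|$. By Young's convolution inequality, $\|\mathcal Q\|$ is bounded in terms of $\sum_t\|(A+BK)^t\|$ and the norms of $K$ and the problem matrices, independently of $H$.

Let $X$ be the stationary state covariance, and let $\bar J=\operatorname{tr}((Q+K^\top RK)X)+\operatorname{tr}(R\Sigma_a)$. It follows that
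$$\bar\nu(K)=\bar J^{\,2}\operatorname{tr}(\Sigma_a^{-1})\operatorname{tr}X.\tag{12}$$

At $K^\star$, we have $\bar J=\operatorname{tr}(P\Sigma)+\operatorname{tr}(R\Sigma_a)$ and $\operatorname{tr}X=\sum_{t\ge0}\operatorname{tr}(\Sigma(F^t)^\top F^t)$. Under the hypotheses of (d), both are at least $cn$. By (a),
$$\|\mathcal Q\|\le C,\qquad|\mathbb E\phi|=H\bar J+O(n),\qquad\sum_{t\le H}\mathbb E\|s_t\|^2=H\operatorname{tr}X+O(n).$$
Hence $\nu(\hat g)=(1+o(1))H^3\bar\nu(K^\star)$. Substituting (b), with (a) controlling the tail of the sum for $\operatorname{tr}X$, proves (d). ∎

## B Proof of Theorem 2

Let $\varepsilon=\sqrt\alpha$. Implied constants depend only on $L$ and $\zeta$. Assumption A gives $2/(3L)\le q\le L$.

### B.1 Expanding $\Phi$

For $x>0$ and $y\ge0$, we claim that
$$\Phi_y=\frac{x+q}{1+xy}\big(1+O(y+\alpha)\big),\tag{13}$$
$$\alpha\big(1-O(y+1/x)\big)-qy\le x\Phi_x-y\Phi_y\le\alpha-\frac{qy}{1+xy+Ly}.\tag{14}$$

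Let $S=Q+x$ and $N=S(I+yS)^{-1}$. Define the positive functional $\mathcal T(E)=n^{-1}\operatorname{tr}[(R+B^\top NB)^{-1}B^\top EB]$. Since $N\succeq(y+1/x)^{-1}$,
$$\tfrac mn\big(1-L^2(y+1/x)\big)\le\mathcal T(N)\le\tfrac mn.$$
Differentiating the definition of $\Phi_n$ gives
$$\partial_y\Phi_n=\langle N\rangle-\mathcal T(N^2),$$
$$x\partial_x\Phi_n-y\partial_y\Phi_n=\mathcal T\big(N-Q(I+yS)^{-2}\big)-y\langle Q(I+yS)^{-1}\rangle.$$
The eigenvalues of $N$ are $(x+u)/(1+xy+uy)$, where $u$ runs over those of $Q$. Together with $0\le\mathcal T(N^2)\le\frac mn\|N\|$, this yields (13). The bound $0\preceq Q(I+yS)^{-2}\preceq(L/x)N$ yields (14).

### B.2 Bounding the orbit

By (M), $y_t$ increases to some $y_*$ and $x_t$ decreases to some $x_*>0$. The sequence $v_t=x_{t-1}y_t/\gamma^2$ increases from $0$ and is at most $1$. By (2),
$$v_{t+1}-v_t=(x\Phi_x-y\Phi_y)(x_t,y_t).$$
Letting $t\to\infty$ and using (14) gives $qy_*\le\alpha(1+\gamma^2+Ly_*)$. Thus $y_*=O(\varepsilon^2)$. By (13),
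$$1+x_*y_*=\gamma^2(1+q/x_*)(1+O(\varepsilon^2)).$$
So $q/x_*$ and $x_*y_*$ differ by $O(\varepsilon)$. Their product is $O(\varepsilon^2)$, so both are $O(\varepsilon)$. By monotonicity, uniformly in $t$,
$$1/x_t=O(\varepsilon),\qquad y_t=O(\varepsilon^2),\qquad x_ty_t\le\gamma^2v_t=O(\varepsilon).$$
Equations (13) and (14) now give
$$\log\frac{x_{t-1}}{x_t}=\zeta\varepsilon+\frac q{x_t}-x_ty_t+o(\varepsilon),\qquad v_{t+1}-v_t=\varepsilon^2-qy_t+O(\varepsilon^3).\tag{15}$$

### B.3 Computing $x_0$

Set $\ell_t=\log(\varepsilon x_{t-1}/q)$ and $w_t=v_t/\varepsilon$, with limits $\ell_*,w_*$. Define
$$\mathcal H(\ell,w)=\ell+we^{-\ell}+\zeta w-w^2/2 .$$
Then (15) reads, uniformly in $t$,
$$\ell_{t+1}-\ell_t=-\varepsilon\big(\mathcal H_w(\ell_t,w_t)+o(1)\big),\qquad w_{t+1}-w_t=\varepsilon\big(\mathcal H_\ell(\ell_t,w_t)+o(1)\big).$$
The orbit stays in $\{\ell\ge-C,\ 0\le w\le C\}$, where $\mathcal H$ has bounded first and second derivatives. Substitute these equations for the first derivatives in Taylor's formula. The leading terms cancel, leaving
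$$\mathcal H(\ell_{t+1},w_{t+1})-\mathcal H(\ell_t,w_t)=o(1)\big(|\ell_{t+1}-\ell_t|+|w_{t+1}-w_t|\big).$$
Both coordinates are monotone, so the errors telescope. Since $w_1=0$,
$$\ell_1=\mathcal H(\ell_*,w_*)+o(1)(\ell_1-\ell_*+w_*).$$

Both partial derivatives of $\mathcal H$ are $o(1)$ at $(\ell_*,w_*)$. That is, $w_*e^{-\ell_*}\to1$ and $\zeta+e^{-\ell_*}-w_*\to0$. Hence $w_*\to\omega$ and $e^{\ell_*}\to\omega$. Using $\zeta\omega=\omega^2-1$, we conclude that $\ell_1\to\log\omega+\omega^2/2$. This is the claim for $x_0$.

### B.4 Computing $\chi$

Let $d_t=y_{t+1}-y_t$. Concavity of $\beta$ gives $\beta'(y_{t+1})d_t\le d_{t+1}\le\beta'(y_t)d_t$. Thus $d_{t+1}/d_1\le\kappa_t\le\beta'(0)d_t/d_1$ for $t\ge1$, and
$$y_*/y_2\le\chi\le1+\beta'(0)\,y_*/y_2 .$$
By (15), $y_*\sim\alpha/q$, $x_1\sim x_0$, and $y_2=\gamma^2v_2/x_1\sim\alpha/x_0$. So $y_*/y_2\sim x_0/q$.

It remains to bound $\beta'(0)$. At $(x_1,0)$, (8) gives $\gamma^2\Phi_{xy}\le x_0/x_1$ and $\gamma^2|\Phi_{xx}|\le y_2/x_1$. Convexity gives $|f'(y_2)|\le(x_0-x_1)/y_2$. By (11),
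$$\beta'(0)\le\frac{x_0/x_1}{2-x_0/x_1}\to1 .$$
Therefore $\chi\sim x_0/q$. ∎

## C Proof of Theorem 3

Fix a small $\delta>0$. Use the staircase form with $V_1=\operatorname{range}B$ and
$$k=\Big\lceil\Big(1-\frac{1-\delta}{\gamma^2}\Big)\frac nm\Big\rceil,\qquad\gamma_j=\gamma\sqrt{1-jm/n},\qquad\Xi=e^{\lambda n/(2m)}.$$
Then $\gamma_k^2\to1-\delta$. We write $\varsigma$ for any factor $\exp((O(\sqrt\delta)+o(1))n/m)$. Such a factor absorbs constants and fixed powers of $n/m$, even if they depend on $\delta$. We let $\delta\to0$ after $n\to\infty$.

Since $\int_0^{1-\gamma^{-2}}\log(\gamma^2(1-u))\,du=\lambda$, Riemann sums give
$$\Xi/\varsigma\le\prod_{j<k}\gamma_j\le\max_{t\le k}\prod_{j<t}\gamma_j\le\varsigma\Xi.\tag{16}$$

Let $b=\lfloor\delta n/m\rfloor$. Split $\{1,\dots,k-1\}$ into consecutive groups of length $b$, the last possibly shorter. There are $O(1/\delta)$ groups. The following events have probability tending to one.

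- **(E1)** $\|A\|\le3\gamma$, and the singular values of $G_j$ are $(1+o(1))\gamma_j$ uniformly for $j<k$.
- **(E2)** For $j=k$ and for each multiple $j\in[0,k]$ of $b$, we have $\|(\Pi_{>j}A\Pi_{>j})^t\|\le C_\delta((1+\delta/4)\gamma_j)^t$ for all $t$.
- **(E3)** For each group, the matrix indexed by that group, with $(j,l)$ block $A_{j+1,l}$ if $j<l$ and zero otherwise, has norm at most $3\gamma\sqrt\delta$.

Event (E1) follows from the singular value bound with $u=n^{1/4}$.

For (E2), Bai and Yin (1986) show that a $p\times p$ matrix $G$ with i.i.d. $\mathcal N(0,1/p)$ entries satisfies $\limsup_p\|G^l\|\le l+1$ almost surely, for each fixed $l$. Choose $l$ with $l+2\le(1+\delta/4)^l$, and use (S) and submultiplicativity.

The matrix in (E3) is a Gaussian matrix of size at most $\delta n$ with some entries set to zero. By Jensen's inequality its expected norm is at most that of the full matrix, which is at most $2\gamma\sqrt\delta$. Gaussian concentration gives (E3).

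### C.1 Lower bounding the cost and variance

Let $T=G_{k-1}\cdots G_1:V_1\to V_k$. By (E1) and (16), its singular values are at least $\Xi/\varsigma$.

Start the noiseless system at $s_0\in V_1$. Actions enter only through $V_1$, so $\Pi_ks_{k-1}=Ts_0$ for every action sequence. Thus $s_0^\top Ps_0\ge\|Ts_0\|^2/L$, and
$$\|P\|\ge\langle P\rangle\ge\Xi^2/\varsigma.$$
Likewise, every gain satisfies $\|(A+BK)^{k-1}\|_F\ge\|T\|_F$. For every stabilizing gain, therefore, $\operatorname{tr}X\ge\|T\|_F^2/L\ge n\Xi^2/\varsigma$ and $\bar J\ge\operatorname{tr}X/L$. By (12), $\bar\nu(K)\ge mn^3\Xi^6/\varsigma$.

### C.2 Upper bounding the cost and variance

We use deadbeat control of the output $\Pi_ks$. We have $\Pi_kA^jB=0$ for $j<k-1$, while $\Pi_kA^{k-1}B=TB$ is a bijection onto $V_k$. Choose $K_0$ with $\Pi_kA^{k-1}(A+BK_0)=0$, and let $F_0=A+BK_0$. Then $\Pi_kF_0^k=0$. We show that
$$\sum_{t\ge0}\|F_0^ts_0\|\le\varsigma\Xi\|s_0\|\qquad\text{for all }s_0 .\tag{17}$$

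Let $s_t=F_0^ts_0$. Split it into $w_t=\Pi_{>\min(t,k)}s_t$ and $\xi_t=s_t-w_t$. Since $\Pi_ks_t=0$ for $t\ge k$, we have $\xi_t\in U_{k-1}$ for all $t$.

**Bounding $w$.** For $t<k$, the inclusion $AU_t+V_1\subset U_{t+1}$ gives $w_{t+1}=\Pi_{>t+1}Aw_t$. By induction,
$$w_t=\Pi_{>t}(\Pi_{>j}A\Pi_{>j})^{t-j}w_j\qquad(j\le t\le k).$$
Apply (E2) between consecutive multiples of $b$. On each such interval, $\gamma_j$ changes by a factor $1+O(\delta)$. By (16), $\|w_t\|\le\varsigma\Xi\|s_0\|$ for $t\le k$.

For $t\ge k$, we have $w_{t+1}=\Pi_{>k}Aw_t$. This decays geometrically by (E2), because $(1+\delta/4)\sqrt{1-\delta}<1$. Hence $\sum_t\|w_t\|\le\varsigma\Xi\|s_0\|$.

**Bounding $\xi$.** Write $\xi_t^j=\Pi_j\xi_t$, so that $\xi_t^k=0$. Projecting the dynamics onto $V_{j+1}$, for $1\le j<k$, gives
$$\xi_t^j=G_j^{-1}\Big(\xi_{t+1}^{j+1}-\sum_{l=j+1}^{k-1}A_{j+1,l}\,\xi_t^l\Big)+G_j^{-1}\Pi_{j+1}(w_{t+1}-Aw_t).$$
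Write this as $\xi=\mathcal G\xi+\eta$, and give sequences the norm $\|\xi\|_1=\sum_t\|\xi_t\|$. By (E1), $\|\mathcal G\|\le C$ and $\|\eta\|_1\le C\|w\|_1$.

The operator $\mathcal G$ is strictly upper triangular in the block index $j$. Thus $\xi=\sum_{i<k}\mathcal G^i\eta$ has finite norm. By (E1) and (E3), the diagonal part $\mathcal G'$ of $\mathcal G$ belonging to any one group has norm at most $1+O(\sqrt\delta)$. Since $(\mathcal G')^b=0$,
$$\|(I-\mathcal G')^{-1}\|\le b\,(1+O(\sqrt\delta))^b.$$
Back substitution through the groups gives
$$\|\xi\|_1\le(Cb)^{O(1/\delta)}(1+O(\sqrt\delta))^{k+b}\|\eta\|_1\le\varsigma\|w\|_1 .$$
This proves (17).

**Combining.** The actions satisfy $\|a_t\|\le C(\|s_t\|+\|s_{t+1}\|)$. So (17) gives $\|P\|\le\varsigma\Xi^2$. The gain $K^\star$ is stabilizing because $Q\succ0$, and it satisfies $\operatorname{tr}X\le L\bar J\le Cn\|P\|$. By (12), $\bar\nu(K^\star)\le\varsigma mn^3\Xi^6$. Together with C.1, this proves (a) and (b).

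### C.3 Upper bounding the sample complexity

Define $\operatorname{gap}(N)=\inf_{|z|\ge1}\sigma_{\min}(z-N)$. This function is $1$-Lipschitz in operator norm, and is positive exactly when $N$ is stable. By (17) and the Neumann series, $\operatorname{gap}(F_0)\ge1/(\varsigma\Xi)$.

Query each standard basis vector $\lceil ne^{(\lambda+\varepsilon)n/m}\rceil$ times with zero action, and average to form $\hat A$. With probability tending to one,
$$\|\hat A-A\|\le3\sqrt L\,e^{-(\lambda+\varepsilon)n/(2m)}.$$
Output $\hat K$ for which $\operatorname{gap}(\hat A+B\hat K)$ is at least half its supremum over gains. Then
$$\operatorname{gap}(A+B\hat K)\ge\tfrac12\operatorname{gap}(F_0)-\tfrac32\|\hat A-A\|.$$
This is positive for small $\delta$ and large $n$.

### C.4 Lower bounding the sample complexity

As in Zeng et al. (2023), we show that no single gain stabilizes systems that are hard to tell apart. Here we find such systems within the Gaussian ensemble itself.

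Let $\Delta=T^\top\Pi_k/\|T\|_F$ and $\theta=\operatorname{tr}(\Delta^\top A)$. The matrix $\Delta$ maps $V_k$ to $V_1$, has unit Frobenius norm, is $\mathcal F_{k-1}$-measurable, and vanishes on $U_{k-1}$. By (S), $\theta\sim\mathcal N(0,\gamma^2/n)$ is independent of the pair $(\mathcal F_{k-1},A^\circ)$, where $A^\circ=A-\theta\Delta$.

Fix a gain $K$ and let $N=A^\circ+BK$. Then $\Pi_kN^j\Pi_1=0$ for $j<k-1$, and $\Pi_kN^{k-1}\Pi_1=T\Pi_1$. In the expansion of $\operatorname{tr}(N+\theta\Delta)^k$, every term with two or more factors $\Delta$ therefore vanishes. So
$$\operatorname{tr}(N+\theta\Delta)^k=\operatorname{tr}N^k+k\theta\|T\|_F .$$
If $N+\theta\Delta$ is stable, the left side has magnitude less than $n$. Hence the values of $\theta$ stabilized by $K$ lie in an interval of length $2n/(k\|T\|_F)$.

Condition on $\mathcal F_{k-1}$, $A^\circ$, the learner's randomness, and all its observations. The likelihood of $\theta$ is a product of Gaussian densities whose means are affine in $\theta$. The adaptive choices of the learner contribute no factor that depends on $\theta$. The posterior is therefore Gaussian, with precision
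$$\frac n{\gamma^2}+\sum_i\|\Sigma_s^{-1/2}\Delta s_i\|^2\le n+L\sum_i\|s_i\|^2 .$$
Its density is at most the square root of this precision. The gain $\hat K$ and the energy are fixed under this conditioning. Thus the probability that $\hat K$ stabilizes $A$ and the energy is at most $\mathcal E$ is bounded by
$$o(1)+2n\varsigma\,\Xi^{-1}\sqrt{n+L\mathcal E}.$$
Take $\mathcal E=e^{(\lambda-\varepsilon)n/m}$. If $\log n=o(n/m)$ and $\delta$ is small, this bound tends to zero. This completes the proof of (c). ∎
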